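\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\LSS}{\mathrm{LSS}}
\newcommand{\EL}{\mathrm{EL}}
\newcommand{\dep}{\mathrm{dep}}

\title{Egalitarian solutions in the core of discrete convex games, and the limits of the converse reduced game property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Otsuka proved that, in convex games with integer worths and payoffs, the Lorenz stable set has the Davis and Maschler reduced game property and its converse. He left open whether the core of such a game always contains an egalitarian solution of Dutta and Ray. We first show that it does: in these games the Lorenz stable set is exactly the set of decreasingly minimal elements of the Lorenz core. It follows that, in these games, the egalitarian solution itself has the converse reduced game property, and the Lorenz stable set is its largest subsolution with the reduced game property. Then we drop convexity. The Lorenz stable set has the converse property in all integer translates of an integer game if and only if the integer core is empty or M-convex. Moreover, for real or integer payoffs, on a class of games closed under translations and direct sums, either two-person reduced games determine the Lorenz stable set or no bound on the size of the reduced games suffices. The former happens exactly when every nonempty core in the class is the core of a convex game.
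\end{abstract}

\section{Introduction}

The egalitarian solution of Dutta--Ray (1989) \cite{DR} selects the most equal payoff vectors among those that no coalition can block with an egalitarian payoff vector of its own. In a convex game with real payoffs (Case $\R$), it is a single point of the core, and it coincides with the lexicographically optimal base of Fujishige (1980) \cite{Fujishige}. Dutta \cite{Dutta} characterized it on convex games by reduced game properties. Llerena--Mauri \cite{LM} showed that it behaves in the same way in the wider class of exact partition games.

Otsuka \cite{Otsuka} studied games with discrete side payment (Case $\Z$), in which worths and payoffs are integers. He found that a discrete convex game may have egalitarian solutions outside the core, and that the reduced game property of Davis--Maschler \cite{DM} may fail at them. Whether there is always an egalitarian solution inside the core was left as an open problem. He therefore turned to the Lorenz stable set of Arin--I\~narra \cite{AI} and Hougaard et al.\ \cite{HPT}. His main result, based on the work of Frank--Murota \cite{FM}, is that this set has the reduced game property and the converse reduced game property in discrete convex games.

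In this paper we strengthen this result in two directions. First, we carry it over to the egalitarian solution itself. We prove that in a discrete convex game every element of the Lorenz stable set is an egalitarian solution, and that these elements are exactly the decreasingly minimal elements of the Lorenz core (Theorem~\ref{thm:core}). This solves the open problem. As a consequence, in discrete convex games the egalitarian solution has the converse reduced game property (Theorem~\ref{thm:ELconverse}), and it has the reduced game property precisely at its core elements (Theorem~\ref{thm:ELreduced}).

Second, we determine how far the result for the Lorenz stable set extends beyond convex games. The reduced game property needs no convexity, as is known in Case $\R$ \cite{HPT}, so the issue is the converse property. Say that a game has an \emph{M-convex core} if its core is empty or is the core of some convex game. The known results extend at once to such games. We prove that this is the limit, in the following two senses.
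\begin{enumerate}
\item In Case $\Z$, the converse property holds in all translates of a game if and only if the game has an M-convex core (Theorem~\ref{thm:single}). This equivalence is false in Case $\R$ (Example~\ref{ex:real}).
\item In both cases, suppose that a game does not have an M-convex core. Then, for every $m\ge2$, some direct sum of $O(m)$ of its translates has a payoff vector that is Lorenz stable in all reduced games with at most $m$ players, but not in the game itself (Theorem~\ref{thm:unbounded}).
\end{enumerate}
Hence the games with an M-convex core form the largest class, closed under translations and direct sums, on which reduced games of bounded size determine the Lorenz stable set (Theorem~\ref{thm:domain}).

The closest earlier work in the second direction is due to Schoot Uiterkamp \cite{SU}. He characterized base polyhedra and their integral versions, among compact convex sets and bounded hole-free sets respectively, by the existence of a least majorized element in every translate. He also related this to the local optimality criterion for separable convex functions. The converse reduced game property asks for less: a locally optimal point only has to be undominated, and it need not dominate the other points. Example~\ref{ex:real} shows that this makes a difference.

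Sections~\ref{sec:def} and~\ref{sec:poly} collect the definitions and the facts on polymatroids that we use. Section~\ref{sec:ega} solves the open problem. Section~\ref{sec:rgp} treats the reduced game property, and Section~\ref{sec:crgp} treats its converse.

\section{Egalitarian solution and Lorenz stable set}\label{sec:def}

\subsection{Definition and Notation}

Let $\D$ be $\R$ or $\Z$. A \emph{game} is a pair $(N,v)$ of a nonempty finite set $N$ and a function $v\colon2^N\to\D$ with $v(\emptyset)=0$. Payoff vectors belong to $\D^N$. A game in Case $\Z$ is called \emph{discrete}. A \emph{coalition} is a nonempty subset $S$ of $N$, and $(S,v)$ denotes the subgame on $S$. We write $x(S)=\sum_{i\in S}x_i$, and $x_S$ for the restriction of $x$ to $S$. The $i$-th unit vector is $\chi_i$, and $y>x$ means $y\ge x$ and $y\ne x$. The \emph{core} is
\[
C(N,v)=\{x\in\D^N\mid x(N)=v(N),\ x(S)\ge v(S)\ (\forall S\subseteq N)\}.
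\]
Thus the core of a discrete game is a finite set. A game is \emph{convex} if $v$ is supermodular, that is, $v(S)+v(T)\le v(S\cup T)+v(S\cap T)$ for all $S,T\subseteq N$.

For $t\in\D^N$, the \emph{translate} $v+t$ is given by $(v+t)(S)=v(S)+t(S)$. Its core is $C(N,v)+t$. The \emph{direct sum} of games $(N_1,v_1),\dots,(N_k,v_k)$ is the game $S\mapsto\sum_c v_c(S\cap N_c)$ on the disjoint union of the sets $N_c$, where players are renamed if necessary. Its core is the product of the cores of the summands.

Let $x{\downarrow}$ be the decreasing rearrangement of $x$. We write $x\sim y$ if $x{\downarrow}=y{\downarrow}$. We write $x\le_{\rm dec}y$ if $x{\downarrow}$ is lexicographically at most $y{\downarrow}$, and $x<_{\rm dec}y$ if moreover $x\not\sim y$. An element $x$ of a set $Q$ is \emph{decreasingly minimal} (\emph{dec-min}) in $Q$ if $x\le_{\rm dec}y$ for all $y\in Q$.

\begin{definition}
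A vector $y$ \emph{Lorenz-dominates} $x$ if $y(N)=x(N)$, $y\not\sim x$, and $\sum_{i\le k}(y{\downarrow})_i\le\sum_{i\le k}(x{\downarrow})_i$ for all $k$. For a set $Q$, let $E(Q)$ be the set of elements of $Q$ that no element of $Q$ Lorenz-dominates.
\end{definition}

We use the following standard facts (see \cite{MOA}).
\begin{enumerate}[(F1)]
\item If $y$ Lorenz-dominates $x$, then $y<_{\rm dec}x$ and $\sum_i y_i^2<\sum_i x_i^2$.
\item Let $u\sim u'$. Then $(y,u')$ Lorenz-dominates $(x,u)$ if and only if $y$ Lorenz-dominates $x$. Also, $(y,u')\le_{\rm dec}(x,u)$ if and only if $y\le_{\rm dec}x$.
\end{enumerate}
For (F2), recall that, for equal totals, the inequalities in the definition are equivalent to $\sum_i\max(y_i-\tau,0)\le\sum_i\max(x_i-\tau,0)$ for all $\tau\in\R$. The relation $\le_{\rm dec}$ is decided by the largest value whose multiplicities in the two vectors differ.

\subsection{The two solutions}

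\begin{definition}[\cite{DR,Otsuka}]
The \emph{Lorenz core} $L(S,v)$ and the set $\EL(S,v)=E(L(S,v))$ are defined by recursion on $|S|$. A vector $x\in\D^S$ belongs to $L(S,v)$ if $x(S)=v(S)$ and there are no coalition $T\subsetneq S$ and $y\in\EL(T,v)$ with $y>x_T$. The elements of $\EL(N,v)$ are the \emph{egalitarian solutions}.
\end{definition}

\begin{definition}[\cite{AI,HPT}]
The \emph{Lorenz stable set} is $\LSS(N,v)=E(C(N,v))$.
\end{definition}

If $y\in\EL(T,v)$ and $y>x_T$, then $x(T)<v(T)$. Therefore
\begin{equation}\label{eq:incl}
C(N,v)\subseteq L(N,v),\qquad \EL(N,v)\cap C(N,v)\subseteq\LSS(N,v).
\end{equation}
In a two-person game only singletons can block, so the Lorenz core equals the core, and
\begin{equation}\label{eq:two}
\EL(N,v)=\LSS(N,v)\qquad\text{if }|N|=2.
\end{equation}

\section{Polymatroid theory and local optimality}\label{sec:poly}

The material of this section is known, and we include the short proofs.

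\subsection{Games with an M-convex core}

\begin{definition}
A game $(N,v)$ has an \emph{M-convex core} if $C(N,v)$ is empty or equals $C(N,g)$ for some convex game $g\colon2^N\to\D$.
\end{definition}

For a game with a nonempty core, define
\begin{equation}\label{eq:h}
h(S)=\min\{x(S)\mid x\in C(N,v)\}\qquad(S\subseteq N).
\end{equation}
Then $C(N,h)=C(N,v)$. The game is \emph{exact} if $h=v$. A convex game is exact, since its marginal vectors belong to its core (Shapley \cite{Shapley}); these vectors are integral in Case $\Z$. Hence a game with a nonempty core has an M-convex core if and only if $h$ is supermodular. In Case $\Z$ we also have the following criterion.

\begin{theorem}[Murota {\cite[Theorems 4.3 and 4.15]{Murota}}]\label{thm:exchange}
A nonempty finite set $K\subseteq\Z^N$ is the core of a discrete convex game if and only if, for all $x,y\in K$ and all $j$ with $y_j<x_j$, there exists $i$ with $y_i>x_i$ and $x+\chi_i-\chi_j\in K$.
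\end{theorem}

\subsection{Tight coalitions and chains}

For $x\in C(N,v)$, a set $S$ is \emph{tight} if $x(S)=v(S)$. Let $\dep_x(j)$ be the intersection of all tight sets containing $j$. Clearly $j\in\dep_x(j)$, and
\begin{equation}\label{eq:trans}
i\in\dep_x(j)\ \Longrightarrow\ \dep_x(i)\subseteq\dep_x(j).
\end{equation}
For $i\ne j$, we have $i\in\dep_x(j)$ if and only if $x+\varepsilon(\chi_i-\chi_j)\in C(N,v)$ for some positive $\varepsilon\in\D$. One may then take $\varepsilon=1$ in Case $\Z$, and any sufficiently small $\varepsilon>0$ in Case $\R$. In a convex game, supermodularity shows that unions and intersections of tight sets are tight. In particular, $\dep_x(j)$ is then tight.

\begin{definition}
Let $m\ge2$. A vector $x$ is \emph{$m$-stable} in $(N,v)$ if $x\in C(N,v)$ and no core element that differs from $x$ in at most $m$ components Lorenz-dominates $x$.
\end{definition}

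In Case $\R$, the $2$-stable vectors form the egalitarian core of \cite{AI}. In Case $\Z$, they are the core elements that admit no $1$-tightening step in the sense of \cite{FM}.

\begin{lemma}\label{lem:local}
A core element $x$ is $2$-stable if and only if, whenever $i\in\dep_x(j)$, we have $x_i\ge x_j-1$ in Case $\Z$, and $x_i\ge x_j$ in Case $\R$.
\end{lemma}
\begin{proof}
For $\varepsilon>0$, the vector $x+\varepsilon(\chi_i-\chi_j)$ Lorenz-dominates $x$ if and only if $\varepsilon<x_j-x_i$. Combine this with the description of $\dep_x(j)$ above.
\end{proof}

\begin{definition}
Let $(N,v)$ be a discrete game and $x\in\Z^N$. A \emph{near-uniform chain} for $x$ consists of sets $\emptyset=C_0\subsetneq C_1\subsetneq\dots\subsetneq C_q=N$ and integers $\beta_1>\dots>\beta_q$ such that, with $S_k=C_k\setminus C_{k-1}$,
\[
x(C_k)=v(C_k),\qquad x_i\in\{\beta_k-1,\beta_k\}\quad(i\in S_k)
\]
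for $k=1,\dots,q$.
\end{definition}

\begin{lemma}[Frank--Murota \cite{FM}]\label{lem:chain}
In a discrete convex game, every $2$-stable vector has a near-uniform chain.
\end{lemma}
\begin{proof}
Let $x$ be $2$-stable, and suppose that a tight set $C_{k-1}\ne N$ has been defined. Let $\beta_k$ be the largest component of $x$ outside $C_{k-1}$. Let $C_k$ be the union of $C_{k-1}$ and all sets $\dep_x(j)$ with $j\notin C_{k-1}$ and $x_j=\beta_k$. This set is tight. The components on $S_k$ are at least $\beta_k-1$ by Lemma~\ref{lem:local}, and those outside $C_k$ are smaller than $\beta_k$.
\end{proof}

\section{Egalitarian solution in the discrete case}\label{sec:ega}

All games in this section are discrete. As in Dutta--Ray \cite{DR}, we compare vectors block by block along a chain. The difficulty in Case $\Z$ is that a coalition has many egalitarian solutions, and the one that blocks a given vector must be fitted to that vector. The next lemma allows us to do this without checking any core constraints.

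\begin{lemma}\label{lem:up}
Let $z\in L(N,v)$, let $R\subsetneq N$ be a coalition, and let $y\in\Z^R$ satisfy $y\ge z_R$ and $y(R)=v(R)$. Then $y\in L(R,v)$. If moreover $y\in\EL(R,v)$, then $y=z_R$.
\end{lemma}
\begin{proof}
If $T\subsetneq R$, $u\in\EL(T,v)$ and $u>y_T$, then $u>z_T$, which contradicts $z\in L(N,v)$. The second assertion follows from the definition of $L(N,v)$.
\end{proof}

\subsection{A sufficient condition in arbitrary games}

The following theorem assumes neither that the game is convex nor that the core is nonempty. It may be viewed as a discrete counterpart of the existence result of Llerena--Mauri \cite{LM}.

\begin{theorem}\label{thm:chain}
Let $(N,v)$ be a discrete game, and let $x\in L(N,v)$ have a near-uniform chain with blocks $S_1,\dots,S_q$. If $z\in L(N,v)$ and $z\le_{\rm dec}x$, then $z_{S_k}\sim x_{S_k}$ for all $k$. In particular, $x$ is dec-min in $L(N,v)$, and $x\in\EL(N,v)$.
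\end{theorem}
\begin{proof}
The last sentence follows from the preceding one and (F1). We use induction on $|N|$ and, for a fixed game, induction on $k$.

Suppose that $z_{S_l}\sim x_{S_l}$ for all $l<k$. By (F2),
\[
z_{N\setminus C_{k-1}}\le_{\rm dec}x_{N\setminus C_{k-1}}.
\]
Outside $C_{k-1}$, the components of $x$ are at most $\beta_k$, and the value $\beta_k$ occurs only on $S_k$, say $r\ge0$ times. Hence the components of $z$ on $S_k$ are at most $\beta_k$, and at most $r$ of them equal $\beta_k$. Choose a set $A\subseteq S_k$ with $|A|=r$ that contains every $i\in S_k$ with $z_i=\beta_k$. Define $y\in\Z^{C_k}$ by
\[
y_i=\begin{cases}
z_i&(i\in C_{k-1}),\\
\beta_k&(i\in A),\\
\beta_k-1&(i\in S_k\setminus A).
\end{cases}
\]
Then $y\ge z_{C_k}$, $y_{S_k}\sim x_{S_k}$ and $y\sim x_{C_k}$. In particular, $y(C_k)=v(C_k)$. It suffices to show that $y=z_{C_k}$.

If $k=q$, this follows from $y(N)=z(N)$; this also covers the case $|N|=1$. Let $k<q$. Lemma~\ref{lem:up}, applied to $x$ and to $z$, shows that both $x_{C_k}$ and $y$ belong to $L(C_k,v)$. The vector $x_{C_k}$ has a near-uniform chain in $(C_k,v)$, so $x_{C_k}\in\EL(C_k,v)$ by the induction on $|N|$. Since $y\sim x_{C_k}$, we also have $y\in\EL(C_k,v)$. Now Lemma~\ref{lem:up} gives $y=z_{C_k}$.
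\end{proof}

\subsection{Egalitarian solutions in the core of a convex game}

\begin{theorem}\label{thm:core}
Let $(N,v)$ be a discrete convex game. For $x\in\Z^N$, the following conditions are equivalent.
\begin{enumerate}[(a)]
\item $x\in\LSS(N,v)$.
\item $x$ is $2$-stable.
\item $x$ is a dec-min element of $L(N,v)$.
\item $x\in\EL(N,v)\cap C(N,v)$.
\end{enumerate}
In particular, the core contains an egalitarian solution.
\end{theorem}
\begin{proof}
The core is finite and nonempty, so $\LSS(N,v)\ne\emptyset$ by (F1). The implication (a)$\Rightarrow$(b) is trivial, and (d)$\Rightarrow$(a) is in \eqref{eq:incl}. The implication (b)$\Rightarrow$(c) follows from \eqref{eq:incl}, Lemma~\ref{lem:chain} and Theorem~\ref{thm:chain}.

Assume (c). Then $x\in\EL(N,v)$ by (F1), and it remains to show that $x\in C(N,v)$. Take $x^*\in\LSS(N,v)$ and a near-uniform chain for $x^*$. Since $x\le_{\rm dec}x^*$, Theorem~\ref{thm:chain} gives $x_{S_k}\sim x^*_{S_k}$ for all $k$. Thus the same chain is near-uniform for $x$. We claim that
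\begin{equation}\label{eq:block}
x(C_{k-1}\cup T)\ge v(C_{k-1}\cup T)\qquad(T\subseteq S_k,\ k=1,\dots,q).
\end{equation}
Suppose that this fails for $R=C_{k-1}\cup T$. Then $T\ne\emptyset$, $R\ne N$, and
\[
x(R)<v(R)\le x^*(R)\le x(C_{k-1})+\beta_k|T|.
\]
So we can raise some components of $x$ on $T$ from $\beta_k-1$ to $\beta_k$ and obtain $y>x_R$ with $y(R)=v(R)$. By Lemma~\ref{lem:up}, $y\in L(R,v)$. The sets $C_0,\dots,C_{k-1},R$ and the integers $\beta_1,\dots,\beta_k$ form a near-uniform chain for $y$. Hence $y\in\EL(R,v)$ by Theorem~\ref{thm:chain}, which contradicts Lemma~\ref{lem:up}. This proves \eqref{eq:block}.

For any $S\subseteq N$, we obtain from \eqref{eq:block} and supermodularity that
\begin{align*}
x(S)&\ge\sum_{k=1}^q\bigl(v(C_{k-1}\cup(S\cap S_k))-v(C_{k-1})\bigr)\\
&\ge\sum_{k=1}^q\bigl(v(S\cap C_k)-v(S\cap C_{k-1})\bigr)=v(S).
\end{align*}
Therefore $x\in C(N,v)$.
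\end{proof}

The assumption of convexity cannot be replaced by that of an M-convex core.

\begin{example}\label{ex:veto}
Let $N=\{1,2,3\}$, $v(\{1,2\})=v(\{1,3\})=v(N)=4$, and $v(S)=0$ otherwise. The core is $\{(4,0,0)\}$, which is the core of an additive game. The coalitions $\{1,2\}$ and $\{1,3\}$ have the unique egalitarian solution $(2,2)$, and $\{2,3\}$ has $(0,0)$. Hence $(3,1,0)\in L(N,v)$. This vector Lorenz-dominates $(4,0,0)$, so no egalitarian solution is in the core.
\end{example}

\section{Reduced game property}\label{sec:rgp}

\begin{definition}[Davis--Maschler \cite{DM}]
For a coalition $S$ and $x\in\D^N$, the \emph{reduced game} $(S,v^x_S)$ is given by $v^x_S(\emptyset)=0$, $v^x_S(S)=v(N)-x(N\setminus S)$, and
\begin{equation}\label{eq:reduced}
v^x_S(T)=\max_{Q\subseteq N\setminus S}\{v(T\cup Q)-x(Q)\}\qquad(\emptyset\ne T\subsetneq S).
\end{equation}
A solution $\sigma$ has the \emph{reduced game property} on a class of games if, for every $(N,v)$ in the class, every $x\in\sigma(N,v)$ and every coalition $S$, the game $(S,v^x_S)$ is in the class and $x_S\in\sigma(S,v^x_S)$.
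\end{definition}

\subsection{Lorenz stable set}

The next proposition translates statements on reduced games into statements on the core. Its proof uses the arguments of Peleg \cite{Peleg}. In Case $\R$, part (1) is due to Hougaard et al.\ \cite{HPT}; for discrete convex games it is due to Otsuka \cite{Otsuka}.

\begin{proposition}\label{prop:slice}
The following hold in both Case $\R$ and Case $\Z$.
\begin{enumerate}[(1)]
\item The Lorenz stable set has the reduced game property on the class of all games.
\item Let $m\ge2$ and $x\in\D^N$ with $x(N)=v(N)$. Then $x$ is $m$-stable if and only if $x_S\in\LSS(S,v^x_S)$ for all $S$ with $2\le|S|\le m$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $x\in C(N,v)$ we have
\[
C(S,v^x_S)=\{y\in\D^S\mid(y,x_{N\setminus S})\in C(N,v)\}.
\]
Indeed, both sides require $y(S)=x(S)$. Given this, the core constraints of the sets $T\cup Q$ with $Q\subseteq N\setminus S$ hold automatically if $T=\emptyset$ or $T=S$. For any other $T\subseteq S$, they say together that $y(T)\ge v^x_S(T)$.

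By (F2), it follows that $x_S\in\LSS(S,v^x_S)$ if and only if no core element that agrees with $x$ outside $S$ Lorenz-dominates $x$. This proves (1). It also proves (2) for core elements, since distinct core elements differ in at least two components.

Finally, the condition on reduced games in (2) forces $x\in C(N,v)$. For a coalition $R\ne N$, take $i\in R$ and $j\notin R$. Then $x_i\ge v^x_{\{i,j\}}(\{i\})\ge v(R)-x(R\setminus\{i\})$.
\end{proof}

\subsection{Egalitarian solution}

\begin{theorem}\label{thm:ELreduced}
Let $(N,v)$ be a discrete convex game and $x\in\EL(N,v)$. Then $x_S\in\EL(S,v^x_S)$ for all coalitions $S$ if and only if $x\in C(N,v)$. Consequently, on the class of discrete convex games, $\LSS$ is the largest solution that is contained in $\EL$ and has the reduced game property.
\end{theorem}
\begin{proof}
The ``only if'' part follows from \eqref{eq:two} and Proposition~\ref{prop:slice}(2).

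Let $x\in C(N,v)$. Then $(S,v^x_S)$ is convex, as observed in \cite{Dutta,Otsuka}. Indeed, formula \eqref{eq:reduced} is now valid also for $T=\emptyset$ and $T=S$. If $Q_1,Q_2$ attain the maximum for $T_1,T_2$, then the choices $Q_1\cup Q_2$ for $T_1\cup T_2$ and $Q_1\cap Q_2$ for $T_1\cap T_2$ give the supermodular inequality. By \eqref{eq:incl} and Proposition~\ref{prop:slice}(1), we have $x_S\in\LSS(S,v^x_S)$. Theorem~\ref{thm:core}, applied to the reduced game, gives $x_S\in\EL(S,v^x_S)$.

The last assertion follows because $\LSS=\EL\cap C$ on discrete convex games.
\end{proof}

\section{Converse reduced game property}\label{sec:crgp}

\begin{definition}
Let $m\ge2$. A solution $\sigma$ has the \emph{$m$-converse property} in a game $(N,v)$ if the following holds for all $x\in\D^N$ with $x(N)=v(N)$: if $x_S\in\sigma(S,v^x_S)$ for all $S$ with $2\le|S|\le m$, then $x\in\sigma(N,v)$.
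\end{definition}

For $m=2$ this is the \emph{converse reduced game property} of Peleg \cite{Peleg}. The requirement becomes weaker as $m$ grows. By Proposition~\ref{prop:slice}, the Lorenz stable set has the $m$-converse property in a game if and only if it contains every $m$-stable vector.

\subsection{Sufficient conditions}

\begin{theorem}\label{thm:ELconverse}
The egalitarian solution has the converse reduced game property in every discrete convex game.
\end{theorem}
\begin{proof}
Suppose that $x(N)=v(N)$ and $x_S\in\EL(S,v^x_S)$ whenever $|S|=2$. By \eqref{eq:two} and Proposition~\ref{prop:slice}(2), $x$ is $2$-stable. Hence $x\in\EL(N,v)$ by Theorem~\ref{thm:core}.
\end{proof}

\begin{remark}\label{rem:stronger}
In any game, the converse reduced game property of $\EL$ implies that of $\LSS$, because a $2$-stable vector in $\EL$ belongs to $\LSS$ by \eqref{eq:incl}. Thus Theorem~\ref{thm:ELconverse} contains Otsuka's converse theorem. The reverse implication fails in Example~\ref{ex:veto}.
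\end{remark}

The next proposition restates known results on convex games \cite{Dutta,Fujishige,Otsuka}.

\begin{proposition}\label{prop:suff}
In both cases, the Lorenz stable set has the converse reduced game property in every game with an M-convex core.
\end{proposition}
\begin{proof}
Both $2$-stability and $\LSS$ depend only on the core, so we may assume that the game is convex. In Case $\Z$, apply Theorem~\ref{thm:core}. In Case $\R$, let $x$ be $2$-stable. By Lemma~\ref{lem:local}, each set $\{i\mid x_i\ge\tau\}$ is a union of sets $\dep_x(j)$, and so it is tight. Summation by parts gives $\sum_i x_i(y_i-x_i)\ge0$ for every core element $y$. Hence $\sum_i y_i^2\ge\sum_i x_i^2$, and $x\in\LSS(N,v)$ by (F1).
\end{proof}

\subsection{A characterization in Case $\Z$}

\begin{theorem}\label{thm:single}
A discrete game $(N,v)$ has an M-convex core if and only if the Lorenz stable set has the converse reduced game property in $(N,v+t)$ for every $t\in\Z^N$.
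\end{theorem}
\begin{proof}
The ``only if'' part follows from Proposition~\ref{prop:suff}. For the ``if'' part, let $K=C(N,v)$ be nonempty. For $x\in K$ and $z\in\Z^N$, the tight sets of $z$ in the translate by $z-x$ are those of $x$ in $v$. Hence the hypothesis and Lemma~\ref{lem:local} give the following.
\begin{enumerate}
\item[$(*)$] Let $x,y\in K$, and let $z\in\Z^N$ satisfy $z_k\ge z_l-1$ whenever $k\in\dep_x(l)$. Then $z+y-x$ does not Lorenz-dominate $z$.
\end{enumerate}

\begin{claim}\label{cl:step}
For distinct $x,y\in K$, there exist $a,c$ with $y_a>x_a$, $y_c<x_c$ and $x+\chi_a-\chi_c\in K$.
\end{claim}

Suppose not. Let $d=y-x$, and let $U$ be the union of the sets $\dep_x(c)$ with $d_c<0$. Then $d\le0$ on $U$ and $d\ge0$ outside $U$. Take an integer $M>\max_i|d_i|$, and let $z$ be equal to $M$ on $U$ and to $0$ elsewhere. By \eqref{eq:trans}, $z$ satisfies the condition in $(*)$. The components of $z+d$ lie in $[0,M]$ and add up to $M|U|$. So the sum of the $k$ largest of them is at most $M\min(k,|U|)$, which is the corresponding sum for $z$. Since $d\ne0$, some component of $z+d$ lies strictly between $0$ and $M$. Thus $z+d$ Lorenz-dominates $z$, contradicting $(*)$.

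\begin{claim}\label{cl:square}
Let $x$, $x'=x+\chi_a-\chi_c$ and $x''=x'+\chi_i-\chi_j$ belong to $K$, where $c\ne j$ and $\{a,i\}\cap\{c,j\}=\emptyset$. Then $x+\chi_a-\chi_j\in K$ or $x+\chi_i-\chi_j\in K$.
\end{claim}

Suppose not, and let $U=\dep_x(j)$. Then $a,i\notin U$. Since $a\in\dep_x(c)$, \eqref{eq:trans} gives $c\notin U$. Let $z$ be equal to $3$ on $U$, to $1$ at $c$, and to $0$ elsewhere. By \eqref{eq:trans}, $z$ satisfies the condition in $(*)$. The vector $z'=z+\chi_a-\chi_c$ is obtained from $z$ by interchanging two components, and $z'_j=3$, $z'_i\le1$. Therefore $z+x''-x=z'+\chi_i-\chi_j$ Lorenz-dominates $z$, contradicting $(*)$.

\medskip
We now verify the condition of Theorem~\ref{thm:exchange} by induction on $\|y-x\|_1$. Let $x,y\in K$ and $y_j<x_j$, and take $a,c$ from Claim~\ref{cl:step}. If $c=j$, we are done. Otherwise $x'=x+\chi_a-\chi_c$ is closer to $y$, and $y_j<x'_j$. By induction there is $i$ with $y_i>x'_i$ and $x'+\chi_i-\chi_j\in K$. Since $y_c\le x'_c$, we have $i\ne c$, and so $y_i>x_i$. By Claim~\ref{cl:square}, one of $a$ and $i$ is the required index.
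\end{proof}

\begin{corollary}
For an exact discrete game, the following are equivalent: the game is convex; $\EL$ has the converse reduced game property in all its translates; $\LSS$ has this property in all its translates.
\end{corollary}
\begin{proof}
The first condition implies the second by Theorem~\ref{thm:ELconverse}, and the second implies the third by Remark~\ref{rem:stronger}. By Theorem~\ref{thm:single}, the third implies that $h=v$ is supermodular.
\end{proof}

Claim~\ref{cl:square} exploits a payoff difference of one unit, which cannot be split. The next example shows that Theorem~\ref{thm:single} indeed fails in Case $\R$.

\begin{example}\label{ex:real}
Let $N=\{1,2,3,4\}$, $v(\{1,2\})=v(\{1,3\})=1$, $v(N)=3$, and $v(S)=0$ otherwise. The core contains $(0,1,1,1)$ and $(1,0,0,2)$. Hence $h(\{1\})=0$ and $h(\{1,2\})=h(\{1,3\})=h(\{1,2,3\})=1$, so the core is not M-convex in either case. In Case $\Z$, after translation by $(2,2,2,0)$, the vector $(2,3,3,1)$ is $2$-stable and is Lorenz-dominated by the core element $(3,2,2,2)$.

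In Case $\R$, however, $\LSS$ has the converse reduced game property in every translate $v+t$. Let $z=x+t$ be $2$-stable, where $x\in C(N,v)$. Suppose first that $x_1+x_3>1$. Then $C(N,v)$ coincides near $x$ with the larger set
\[
K'=\{y\ge0\mid y_1+y_2\ge1,\ y(N)=3\}.
\]
This is the core of a convex game, namely the unanimity game of $\{1,2\}$ plus twice that of $N$. So $z$ is $2$-stable for the core $K'+t$, and it is undominated there by Proposition~\ref{prop:suff}. The case $x_1+x_2>1$ is symmetric.

In the remaining case, $x=(1-\lambda,\lambda,\lambda,2-\lambda)$ with $0\le\lambda\le1$. Suppose that a core element $z+d$ Lorenz-dominates $z$. The core constraints give $d_1+d_2\ge0$ and $d_1+d_3\ge0$. By Lemma~\ref{lem:local}, $z_4$ is a smallest component of $z$, so $d_4\ge0$. If $\lambda=0$, the core constraints also give $d_2,d_3\ge0$. If $\lambda>0$, then $z_1$ is a largest component by Lemma~\ref{lem:local}, so $d_1\le0$ and again $d_2,d_3\ge0$. Now
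\[
0=(d_1+d_2)+d_3+d_4=(d_1+d_3)+d_2+d_4
\]
forces $d=0$, a contradiction.
\end{example}

\subsection{Reduced games of bounded size}

One might hope to recover a converse theorem for other classes of games by admitting reduced games with three, four, or some other fixed number of players. The following theorem rules this out for every class closed under translations and direct sums.

\begin{theorem}\label{thm:unbounded}
In either case, let $(N,v)$ be a game that does not have an M-convex core. There is a constant $\kappa$, depending only on the game, such that for every $m\ge2$ the Lorenz stable set fails to have the $m$-converse property in some direct sum of at most $\kappa m$ translates of $(N,v)$.
\end{theorem}

The proof uses a widely spaced translation to turn Lorenz domination into a comparison of partial sums along a list of the players. The link between translations and greedy orders also underlies \cite{SU}. The main step is to interleave many copies of the game so that they can improve together, although no $m$ of them can.

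\begin{proof}
Let $K=C(N,v)$, which is nonempty and compact. Let $n=|N|$ and $[k]=\{1,\dots,k\}$.

\medskip\noindent
\emph{Step 1: Two core elements.}
The function $h$ in \eqref{eq:h} is not supermodular, so $h(X)+h(Y)>h(X\cup Y)+h(X\cap Y)$ for some $X,Y$. Number the players so that $X\cap Y$ and $X\cup Y$ are both of the form $[k]$ with $0\le k\le n$. Every $y\in K$ satisfies
\[
y(X\cup Y)+y(X\cap Y)=y(X)+y(Y)>h(X\cup Y)+h(X\cap Y).
\]
Let $a$ be the element of $K$ for which $(a_1,\dots,a_n)$ is lexicographically smallest. By the inequality above, $a([\ell])>h([\ell])$ for some $\ell$, and necessarily $1\le\ell\le n-1$. Let $b$ be the lexicographically smallest element of $\{y\in K\mid y([\ell])=h([\ell])\}$. These elements have the following properties.
\begin{enumerate}
\item[(A)] If $y\in K$ and $y\ne a$, then the first nonzero component of $y-a$ is positive.
\item[(B)] If $y^1,\dots,y^u\in K$ are not all equal to $b$, then $\sum_c(y^c-b)([k])>0$ for some $k$ with $1\le k\le n-1$.
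\end{enumerate}
For (B), take $k=\ell$ if some $y^c([\ell])$ exceeds $h([\ell])$. Otherwise take the first $k$ at which some $y^c$ differs from $b$. All terms are then nonnegative and one is positive, and $k\ne n$ because the totals are equal.

Put $\delta_k=(b-a)([k])$ for $0\le k\le n$, and $\gamma=\max_k|\delta_k|$. We have $\delta_0=\delta_n=0$ and $\delta_\ell<0$. Let $p$ and $s$ be the first and the last index with $\delta_k\ne0$, and let $r$ be the last index with $\delta_k<0$. By (A), $\delta_p>0$, so $1\le p<r\le s\le n-1$. If $r<s$, then $\delta_s>0$. Define
\[
e=\begin{cases}s&(r<s),\\ n&(r=s),\end{cases}
\]
so that $e\ge p+2$. Choose positive integers $u$ and $w$, independent of $m$, such that
\begin{equation}\label{eq:uw}
u\delta_p\ge\gamma,\qquad u|\delta_s|\ge\gamma,\qquad w|\delta_r|\ge(u+1)\gamma.
\end{equation}

\medskip\noindent
\emph{Step 2: The game.}
Let $J=(e-p-1)(m+1)$. Take $u$ copies of $(N,v)$, called \emph{$b$-copies}. Take $w(J+1)$ further copies, called \emph{$a$-copies}, and divide them into \emph{batches} $0,1,\dots,J$ of $w$ copies each. The total number of copies is at most $\kappa m$ for a constant $\kappa$. We form the following lists of players.
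\begin{itemize}
\item $R_k$ consists of player $k$ of each $b$-copy.
\item $H_j$ consists of players $1,\dots,r$ of the first copy of batch $j$, then players $1,\dots,r$ of its second copy, and so on.
\item $T_j$ is formed in the same way from players $r+1,\dots,n$ of batch $j$.
\end{itemize}
Cut the sequence of pairs $(H_1T_0)(H_2T_1)\cdots(H_JT_{J-1})$ into consecutive pieces $W_{p+1},\dots,W_{e-1}$ of $m+1$ pairs each. List all the players as
\begin{equation}\label{eq:list}
R_1\cdots R_p\;\;H_0\;\;(R_{p+1}W_{p+1})\cdots(R_{e-1}W_{e-1})\;\;R_e\;\;T_J\;\;R_{e+1}\cdots R_n.
\end{equation}
The players of each copy appear in their original order. Hence an initial segment $I$ of \eqref{eq:list} meets each copy in a set $[k]$. We call $k$ the \emph{position} of that copy at $I$.

Let $\widehat K$ be the core of the direct sum of the copies. It is a product of copies of $K$. Choose an integer $B$ with $|y_i|\le B$ for all $y\in K$ and $i\in N$. Let $t$ be an integer vector that decreases by $2B+1$ at each step of \eqref{eq:list}. Our game is the translate of the direct sum by $t$, which is a direct sum of translates of $(N,v)$. Every element of its core $\widehat K+t$ is strictly decreasing along \eqref{eq:list}. Therefore, for distinct $x,y\in\widehat K$,
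\begin{equation}\label{eq:prefix}
\begin{gathered}
y+t\text{ Lorenz-dominates }x+t\\
\Longleftrightarrow\quad(y-x)(I)\le0\text{ for all initial segments }I.
\end{gathered}
\end{equation}
Let $x\in\widehat K$ be equal to $a$ on every $a$-copy and to $b$ on every $b$-copy.

\medskip\noindent
\emph{Step 3: The vector $x+t$ is not in the Lorenz stable set.}
Let $y\in\widehat K$ be equal to $b$ on every $a$-copy and to $a$ on every $b$-copy. An $a$-copy at position $k$ contributes $\delta_k$ to $(y-x)(I)$, and a $b$-copy at position $k$ contributes $-\delta_k$. At every $I$, all $a$-copies except at most one are at position $0$, $r$ or $n$. So the $a$-copies always contribute at most $\gamma$ in total. We show that $(y-x)(I)\le0$ according to the place where $I$ ends.
\begin{enumerate}[(1)]
\item $I$ ends in $R_1\cdots R_p$. The $a$-copies contribute $0$, and each $b$-copy contributes $0$ or $-\delta_p<0$.
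\item $I$ ends in $H_0$. The total is at most $\gamma-u\delta_p\le0$.
\item $I$ ends after $H_0$ and before $T_J$. Then some whole batch is at position $r$. Indeed, this is true of batch $j-1$ from the end of $H_{j-1}$ to the end of $H_j$, and of batch $J$ from the end of $H_J$ until $T_J$ begins. The total is at most $w\delta_r+\gamma+u\gamma\le0$ by \eqref{eq:uw}.
\item $I$ ends in $T_J$. If $r<s$, the $b$-copies are at position $s$, and the total is at most $\gamma-u\delta_s\le0$. If $r=s$, the $b$-copies are at position $n$ and contribute $0$. Each $a$-copy is then at a position at least $r$ and contributes $\delta_r<0$ or $0$.
\item $I$ ends after $T_J$. This occurs only if $r<s$. The $a$-copies contribute $0$, and each $b$-copy contributes $-\delta_s<0$ or $0$.
\end{enumerate}
By \eqref{eq:prefix}, $y+t$ Lorenz-dominates $x+t$.

\medskip\noindent
\emph{Step 4: The vector $x+t$ is $m$-stable.}
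Let $z\in\widehat K$ with $z\ne x$ differ from $x$ in at most $m$ components. Call a copy \emph{changed} if $z$ and $x$ differ on it. There are at most $m$ changed copies. By \eqref{eq:prefix}, it suffices to find an initial segment $I$ with $(z-x)(I)>0$.

If no $b$-copy is changed, let $I$ end at the first player at which $z$ and $x$ differ. Then $(z-x)(I)>0$ by (A).

Otherwise, (B) gives $k$ with $1\le k\le n-1$ such that the $b$-copies contribute a positive total to $(z-x)(I)$ whenever they are all at position $k$. We choose such an $I$ at which every changed $a$-copy is at position $0$ or $n$. The $a$-copies then contribute $0$, and we are done.

If $k\le p$, take $I=R_1\cdots R_k$. If $k\ge e$, let $I$ end just before $R_{k+1}$. If $p<k<e$, consider the $m+1$ initial segments that end with one of the pairs of $W_k$. At the end of the pair $(H_jT_{j-1})$, every $a$-copy outside batch $j$ is at position $0$ or $n$. The $m+1$ segments correspond to distinct batches $j$, and one of these batches contains no changed copy. Its segment is as required.

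\medskip
Steps 3 and 4, together with Proposition~\ref{prop:slice}(2), prove the theorem.
\end{proof}

The class of games with an M-convex core is closed under translations and direct sums, since the class of convex games is. We can now state that it is the largest such class that admits a converse theorem.

\begin{theorem}\label{thm:domain}
In either case, let $\Gamma$ be a class of games closed under translations and direct sums. The following conditions are equivalent.
\begin{enumerate}[(a)]
\item The Lorenz stable set has the converse reduced game property in every game of $\Gamma$.
\item For some $m\ge2$, it has the $m$-converse property in every game of $\Gamma$.
\item Every game of $\Gamma$ has an M-convex core.
\end{enumerate}
In Case $\Z$, conditions (a) and (c) are equivalent for every class closed under translations.
\end{theorem}
\begin{proof}
The implication (a)$\Rightarrow$(b) is trivial, (b)$\Rightarrow$(c) follows from Theorem~\ref{thm:unbounded}, and (c)$\Rightarrow$(a) is Proposition~\ref{prop:suff}. The last sentence follows from Theorem~\ref{thm:single}.
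\end{proof}

\section{Conclusion}

We have shown that, in discrete convex games, the Lorenz stable set is a part of the egalitarian solution. It is the part in the core, the decreasingly minimal part, and the largest part with the reduced game property. We have also found the largest class of games, closed under translations and direct sums, on which the Lorenz stable set has a converse reduced game property of any bounded order. For the egalitarian solution we have settled the converse reduced game property in all translates only for exact discrete games. The non-exact case, and a description of the egalitarian solutions outside the core, remain open.

\end{document}
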